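# Heterogeneous Federated Learning with an Untrusted Server: Universality of Gaussian Averaging, Simultaneous Inference, and Sparse Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what an untrusted server can learn from $m\ge2$ machines whose Gaussian data have different means. Each machine holds $n$ records, interaction is unrestricted, and the server's view is $(\epsilon,\delta)$-differentially private. We first show that heterogeneity forces every protocol to obey the same quadratic information inequality as a noisy linear measurement of the average mean. This has two general consequences. For simultaneous confidence intervals, a single round of Gaussian averaging is optimal up to logarithmic factors, over every compact symmetric convex model and every finite family of linear functionals. For an arbitrary finite model $K$, the entire transcript of any protocol can be simulated from $O(\log|K|)$ Gaussian linear observations. We then determine how much heterogeneity makes trust necessary for sparse estimation. We give the minimax rate, up to logarithmic factors, for every solid permutation-invariant notion of similarity between machines, including $\ell_p$ similarity for all $0\le p\le\infty$.

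## 1 Introduction

### 1.1 Overview

The standard private operation in federated learning is Gaussian averaging: each machine adds noise to a linear summary of its data, and the server averages the results. A trusted server has much stronger tools. Private selection, for example, reduces the cost of the dimension $d$ from polynomial to logarithmic. We ask whether machines can recover this power through an untrusted server, using nonlinear messages and enough interaction.

Zhang, Nakada and Zhang [30] raised the question of server trustworthiness in high dimensions. For identically distributed machines with an $s$-sparse mean, they state a lower bound of order $\min\{s/n,\ sd/(mn\epsilon^2)\}$ under pure privacy. They then assume a trusted server to study heterogeneous machines and simultaneous inference, and they propose $\ell_p$ similarity between machines as a direction for future work.

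That lower bound never exceeds $s/n$. Indeed, when the machines are identically distributed, any one of them can act as a trusted curator for its own sample. This option disappears when their means $\theta_1,\dots,\theta_m$ differ and the structure belongs to the average $\bar\theta$. We show that little more than Gaussian averaging then remains. Our contributions are as follows.

- **An inequality for all protocols.** At every parameter value, a single quadratic form of trace at most $mn^2\epsilon^2$ controls the protocol's response to all shifts of $\bar\theta$ below the scale of heterogeneity (Theorem 1).

- **Universality of Gaussian averaging.** For every compact symmetric convex model, an optimal design problem gives the minimax length of simultaneous confidence intervals, up to logarithms. One round attains this length (Theorem 2). For every finite model $K$ and every task, general protocols reduce to $O(\log|K|)$ Gaussian observations (Theorem 3).

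- **The transition between similar and dissimilar machines.** We find the minimax rate for a sparse average under general similarity constraints (Theorem 4). If $\|\theta_i-\bar\theta\|_p\le R$, the squared error per nonzero coordinate is
$$
\frac1{mn}+\min\left\{\frac d{mn^2\epsilon^2},\ \ \frac1n+\frac s{mn^2\epsilon^2}+\Big(\frac{R^p}{mn^2\epsilon^2}\Big)^{2/(p+2)}\right\},
$$
up to logarithms and truncation at one.

### 1.2 Related Work

Minimax theory with an untrusted server has been developed in [20, 7, 5], among others. Our Fisher information bound adapts the score argument of [8, 7]. A pointwise bound of this kind cannot by itself capture the cost of an unknown support, because the information may concentrate on the true support at every parameter value.

Dimension-dependent lower bounds for sparse problems are known under communication constraints [6], local privacy [11], robust shuffle privacy [9], and adaptive linear sensing [3]. Acharya et al. [1] treat several such constraints with common tools. Recently, Asi et al. [4] proved that selection needs $\Omega(\sqrt d)$ records when the data are accessed only through Gaussian aggregation. These are results about particular problems. We allow arbitrary computations on each machine's whole sample, and we obtain reductions for general models.

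In the central model, Gaussian noise is known to be nearly optimal in the high-accuracy regime [14] and among unbiased mechanisms [25]. Both qualifications exclude the gains available from sparsity. Theorem 2 needs neither.

Our main argument builds on the gap-$\ell_\infty$ lower bound of Bar-Yossef et al. [29], which applies cut-and-paste along a path of null inputs. McGregor et al. [23] connected two-party privacy with information complexity. Reductions from general algorithms to linear ones appear in streaming and sketching [21, 2].

The algorithms also use known ideas. The confidence intervals use optimal recovery [10, 19]. Private centering is a variant of FriendlyCore [26], and thresholding at an order statistic is related to [12, 22]. The simulation follows the reference-point strategy of Feldman [15], together with a fractional posterior [28] and a geometric median [24].

**Notation.** Write $\|h\|_A^2=h^\top Ah$. Let $|v|_{(k)}$ be the $k$-th largest absolute coordinate of $v\in\mathbb R^d$, with $|v|_{(d+1)}=0$. The squared Hellinger distance is $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It is jointly convex, $H$ is a metric, and $\mathrm{TV}\le\sqrt2H$. The letters $c,C$ denote positive absolute constants that may change between appearances.

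## 2 Preliminaries

### 2.1 Differential Privacy

A randomized map $M$ is $(\epsilon,\delta)$-differentially private if
$$\mathbb P(M(D)\in S)\le e^\epsilon\,\mathbb P(M(D')\in S)+\delta$$
for all measurable $S$ and all datasets $D,D'$ differing in one record. We use basic composition, post-processing, and two standard mechanisms.

- **Gaussian mechanism [13].** For $\epsilon\le1$, adding $N(0,2\Delta^2\epsilon^{-2}\log(1.25/\delta)I)$ to a vector of $\ell_2$-sensitivity $\Delta$ is $(\epsilon,\delta)$-private.
- **Truncated Laplace mechanism [16].** For $\delta<1/2$ and a scalar of sensitivity $\Delta$, it suffices to add noise with density proportional to $e^{-\epsilon|\xi|/\Delta}$ on $|\xi|\le(\Delta/\epsilon)\log(1+(e^\epsilon-1)/(2\delta))$.

### 2.2 Federated Learning

In each step of a protocol, the server sends a message to a machine of its choice. The machine replies using its data, its private randomness and its past messages. Records may be reused, and any finite number of steps is allowed. Messages take values in standard Borel spaces, and the parties' random seeds are independent.

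The *transcript* $Z$ consists of all messages and the server's randomness. Every output is a function of $Z$. A protocol is *private* if $Z$ is $(\epsilon,\delta)$-differentially private as a function of the $mn$ records.

### 2.3 Problem Formulation

Machine $i$ holds $X_{i1},\dots,X_{in}\sim N(\theta_i,I_d)$, and all records are independent. The target is $\bar\theta=m^{-1}\sum_i\theta_i$. A configuration has *heterogeneity at most $\tau$* if $\max_i\|\theta_i-\bar\theta\|_\infty\le\tau$.

Throughout, $m\ge2$, $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/(2d)$. All lower bounds apply in particular to pure privacy. Define
$$
B=mn^2\epsilon^2,\qquad \mathcal A=\{A:\ 0\preceq A\preceq mnI_d,\ \operatorname{tr}A\le B\}.
$$
A *Gaussian observation with design $A\in\mathcal A$* is a fresh draw from $N(A^{1/2}\bar\theta,I_d)$. The eigenvalue constraint reflects sampling noise, and the trace constraint reflects privacy.

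## 3 An Impossibility Result for Arbitrary Protocols

One distribution of heterogeneity works against all protocols. Split the machines into groups of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, and let $\kappa\in[1/2,1]$ be the ratio of these sizes. Draw $u$ from the density
$$
\mu_\tau(u)=\prod_{j=1}^d\frac1\tau\cos^2\Big(\frac{\pi u_j}{2\tau}\Big),\qquad u\in[-\tau,\tau]^d.
$$
Give the first group mean $\theta+u$ and the second group mean $\theta-\kappa u$. Then $\bar\theta=\theta$ exactly, and the heterogeneity is at most $\tau$. Let $P_\theta$ be the law of the transcript, averaged over $u$.

**Theorem 1.** *For every private protocol, every $\tau>0$ and every $\theta\in\mathbb R^d$, there is $A_\theta\in\mathcal A$ such that*
$$
H^2(P_\theta,P_{\theta+h})\le C\Big(h^\top A_\theta h+\frac{\|h\|_2^2}{\tau^2}\Big)\qquad\text{for all }h\in\mathbb R^d.
$$

The point is that one matrix serves for all $h$. Since some diagonal entry of $A_0$ is at most $B/d$, some one-sparse signal of size $c\min\{\tau,\sqrt{d/B}\}$ is undetectable. For identical machines, private selection detects every such signal at a size that depends only logarithmically on $d$.

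## 4 The Strongly Heterogeneous Setting

In this section the machines may differ, in each coordinate, by as much as the Euclidean size of the signal.

### 4.1 Algorithms for Estimation and Inference

We first implement a Gaussian observation privately. The procedure needs no bound on the means.

**Algorithm 1: Private Gaussian averaging.**

*Input:* $A\in\mathcal A$ and $\beta\in(0,1/2)$. Set
$$r=\sqrt{2B}\Big(1+\sqrt{2\log(mn^2/\beta)}\Big),\qquad \sigma^2=\frac{8(48r)^2\log(2.5/\delta)}{n^2\epsilon^2}.$$

1. Machine $i$ computes $y_k=A^{1/2}X_{ik}$, the weights $w_k=(\#\{l:\|y_k-y_l\|_2\le r\}-2n/3)_+$, and $W=\sum_kw_k$.
2. It draws truncated Laplace noise $\xi$ for sensitivity $2n$ and parameters $(\epsilon/2,\delta/2)$. If $W+\xi\ge n^2/4$, it sends $W^{-1}\sum_kw_ky_k+N(0,\sigma^2I)$. Otherwise it sends $0$.
3. The server averages the messages, adds $N(0,I-A/(mn))$, and outputs the result $Y$.

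**Proposition 1.** *If $n\ge50\log(2/\delta)/\epsilon$, Algorithm 1 is private. For all $\theta_1,\dots,\theta_m$, the law of $Y$ is within total variation distance $\beta$ of $N(A^{1/2}\bar\theta,\Lambda I)$, where*
$$\Lambda=1+\sigma^2/m\le C\log(2/\delta)\log(mn/\beta).$$

Now let $K=-K$ be compact and convex. We want simultaneous intervals for $\langle c_j,\bar\theta\rangle$, $j=1,\dots,N$, given that $\bar\theta\in K$. Define
$$
\omega=\inf_{A\in\mathcal A}\ \max_{j\le N}\ \max\{\langle c_j,h\rangle:\ h\in K,\ h^\top Ah\le1\}.
$$

**Algorithm 2: Simultaneous confidence intervals.**

*Input:* $K$, the vectors $c_j$, and a level $\alpha$.

1. Choose $A\in\mathcal A$ and $v_1,\dots,v_N$ such that $a_j+\|v_j\|_2\le2\omega$ for all $j$, where $a_j=\max_{h\in K}|\langle c_j-A^{1/2}v_j,h\rangle|$.
2. Run Algorithm 1 with $\beta=\alpha/2$.
3. Output the intervals $\langle v_j,Y\rangle\pm\big(a_j+\|v_j\|_2\sqrt{2\Lambda\log(4N/\alpha)}\big)$.

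Finally, let $K$ be any finite set and fix a private protocol. The next algorithm imitates the protocol using only Gaussian observations. It uses a continuous version $A(x)$ of the matrices in Theorem 1, constructed in Appendix A.3.

**Algorithm 3: Simulation of a protocol.**

*Input:* $K$, the map $A(\cdot)$, and a number of rounds $T$. Start with $\pi_1$ uniform on $K$. For $t=1,\dots,T$:

1. Find a point $x_t$ satisfying
$$x_t\in\operatorname*{arg\,min}_{x\in\operatorname{conv}K}\ \sum_{\theta'\in K}\pi_t(\theta')\,\|x-\theta'\|_{A(x_t)}.$$
2. Obtain a Gaussian observation $Y_t$ with design $A_t=A(x_t)$.
3. Set $\pi_{t+1}(\theta')\propto\pi_t(\theta')\exp(-\|Y_t-A_t^{1/2}\theta'\|_2^2/4)$.

*Output:* a draw from $P_{x_t}$, with $t$ uniform on $\{1,\dots,T\}$. This draw uses only synthetic data.

### 4.2 Theoretical Results

**Theorem 2.** *Let $K$ be compact, convex and symmetric. Let $\tau\ge\max_{h\in K}\|h\|_2$ and $\alpha\le1/4$. Consider all configurations with $\bar\theta\in K$ and heterogeneity at most $\tau$.*

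*(a) Suppose a private protocol outputs intervals with simultaneous coverage at least $1-\alpha$ at every such configuration. Then, at some configuration, its longest interval has length at least $c\omega$ with probability at least $1/4$.*

*(b) If $n\ge50\log(2/\delta)/\epsilon$, Algorithm 2 is private, uses one round, and has simultaneous coverage at least $1-\alpha$. All its intervals have length at most*
$$C\omega\sqrt{\log(N/\alpha)\,\log(2/\delta)\,\log(mn/\alpha)}.$$

For example, consider the coordinates of a vector in the $\ell_1$ ball of radius $R$. The isotropic design gives an upper bound on $\omega$, and the smallest diagonal entry of any design gives a matching lower bound:
$$\omega\asymp\min\Big\{R,\ \frac1{\sqrt{mn}}+\frac{\sqrt d}{\sqrt m\,n\epsilon}\Big\}.$$

The next theorem needs neither convexity nor a loss function.

**Theorem 3.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $K\subset\mathbb R^d$ be finite and let $\tau\ge C_\eta\operatorname{diam}_2(K)$. For every private protocol, Algorithm 3 with a suitable $T\le C_\eta\log(2|K|)$ satisfies*
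$$\mathrm{TV}\big(\text{law of its output when }\bar\theta=\theta,\ P_\theta\big)\le\eta\qquad\text{for every }\theta\in K.$$

Suppose a protocol solves some task for all configurations with $\bar\theta\in K$ and heterogeneity at most $\tau$. Then $T$ Gaussian observations solve the same task, with failure probability larger by at most $\eta$. Thus lower bounds for adaptive linear sensing transfer to all private protocols, losing a factor $O(\log|K|)$ in the sensing budget.

Conversely, under the condition of Proposition 1, each Gaussian observation can be produced from $\lceil\Lambda\rceil$ runs of Algorithm 1 on fresh records. The total variation error is at most $\beta$ per run.

For detection under strong privacy, the factor $\log|K|$ disappears.

**Corollary 1.** *Let $n\epsilon^2\le1$, and let $K$ be any subset of the Euclidean ball of radius $c\tau$. Suppose a private protocol tests $\bar\theta=0$ against $\bar\theta\in K$ with both errors at most $1/3$, under heterogeneity at most $\tau$. Then so do $O(1)$ Gaussian observations with a single random rank-one design.*

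**Remark.** Theorem 1 uses three properties of the data model. The record distributions are mutually absolutely continuous. They are differentiable in quadratic mean with information at most $I_d$. A shift $h$ changes one record by at most $\|h\|_2^2/8$ in $H^2$. These properties also hold for the regression model $y=\langle x,\theta_i\rangle+N(0,1)$ with $\mathbb Exx^\top\preceq I_d$. Hence Theorems 1, 2(a) and 3 apply to heterogeneous linear regression. Our upper bounds concern the mean model.

## 5 Sparse Estimation with Similar Machines

### 5.1 Methods and Algorithms

Let $V\subset[-1,1]^d$ be nonempty, closed and invariant under permutations of coordinates. Assume that $V$ is *solid*: if $v\in V$ and $|v'_j|\le|v_j|$ for all $j$, then $v'\in V$. For $1\le s\le d$, consider the configurations satisfying
$$\|\bar\theta\|_0\le s,\qquad\|\bar\theta\|_\infty\le1,\qquad\theta_i-\bar\theta\in V\ \text{ for all }i.$$
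Let $\mathcal R(s,V)$ be the minimax value of $\mathbb E\|\hat\theta-\bar\theta\|_2^2$ over private protocols. Put $L=\log(2dmn)$.

When $V$ is small, each machine can lower its sensitivity by thresholding before it adds noise.

**Algorithm 4: Locally thresholded averaging.**

*Input:* $s$ and a level $\ell\in\{1,\dots,d+1\}$. Set $M=2+2\sqrt L$.

1. Machine $i$ clips all entries of its records to $[-M,M]$ and computes their mean $x_i$.
2. It forms $z_{ij}=\operatorname{sign}(x_{ij})\big(|x_{ij}|-|x_i|_{(\ell)}\big)_+$.
3. It sends $z_i+N\big(0,\,64M^2\ell\log(1.25/\delta)(n\epsilon)^{-2}I_d\big)$.
4. The server averages the messages, keeps the $s$ coordinates of largest magnitude, and clips them to $[-1,1]$.

### 5.2 Theoretical Results

Define
$$
b_k=\max_{v\in V}|v|_{(k)},\qquad g=\min_{s\le k\le d}\Big(\frac kB+b_k^2\Big),\qquad
\rho=\min\Big\{1,\ \frac1{mn}+\min\Big(\frac dB,\ \frac1n+g\Big)\Big\}.
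$$

**Theorem 4.** *For every $s$ and $V$ as above,*
$$\frac{c\,s\rho}{\log(2m)}\ \le\ \mathcal R(s,V)\ \le\ C\,s\rho\,L^2\log(2/\delta).$$
*The upper bound is attained by Algorithm 4 or by the zero estimator.*

For the usual notions of similarity, intersected with $[-1,1]^d$, the following values may replace $g$. Doing so changes $\rho$ by at most a constant factor.

| Similarity | Value of $g$ |
|---|---|
| Identical machines | $s/B$ |
| $\lVert v\rVert_0\le s_1$ | $(s+s_1)/B$ |
| $\lVert v\rVert_p\le R$, with $0<p<\infty$ | $s/B+(R^p/B)^{2/(p+2)}$ |
| $\lVert v\rVert_\infty\le\tau$ | $s/B+\tau^2$ |

The third row follows by balancing $k/B$ against $R^2k^{-2/p}$.

A trusted server can run Algorithm 4 on the pooled data with $\ell=s+1$. Up to logarithms, its risk is at most $s/(mn)+s^2/(mn\epsilon)^2$ for every $V$. With an untrusted server and $V=[-1,1]^d$, the rate is instead
$$\min\Big\{s,\ \frac s{mn}+\frac{sd}{mn^2\epsilon^2}\Big\},$$
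even with two machines.

For $m=2$, negating the second machine's data turns averages into differences. Theorem 4 therefore also gives the rate for a sparse difference between two machines that share a nuisance component in $V$.

## 6 Discussions and Future Work

Heterogeneity decides how much an untrusted server can gain from structure. Similar machines can use sparsity locally, before adding noise. Once their differences hide the signal, Gaussian averaging is nearly optimal for simultaneous inference, and it simulates every protocol with an overhead of $\log|K|$.

We do not know whether that overhead is necessary. Theorems 2 and 4 also leave logarithmic gaps, and Algorithm 3 is not claimed to be computationally efficient. Matching upper bounds for pure privacy and for regression remain to be found. Finally, our privacy notion is information-theoretic, so the lower bounds do not cover cryptographic emulation of a trusted server.

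## Appendix A. Proofs of Main Results

We use the standard fact that differentiability in quadratic mean passes from the data to $Z$. The score of $Z$ is the conditional expectation of the data score [27, Chapter 25]. The following lemmas are proved in Appendix B.

**Lemma 1.** *The machines' datasets are conditionally independent given $Z$. The law of $Z$ has a density $\prod_if_i(z,\theta_i)$ with respect to a fixed measure. Its scores with respect to different $\theta_i$ are uncorrelated.*

**Lemma 2.** *Suppose one machine's data, independent of the other machines' data, have score $\sum_{k=1}^nS_k$ for a parameter in $\mathbb R^d$. Suppose that, given the records other than the $k$-th, $S_k$ has mean zero and covariance at most $2I_d$. Then the Fisher information of $Z$ for this parameter has trace at most $36n^2\epsilon^2$.*

**Lemma 3.** *Let $R_u$ be a family with Fisher information $J(u)$, whose square-root density is Lipschitz and differentiable as a map into $L^2$. Let $\mu$ be a log-concave density, and put $\bar J=\int J(u)\mu(u)\,du$. Then*
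$$\int H^2(R_u,R_{u+h})\,\mu(u)\,du\le\tfrac14h^\top\bar Jh+\mu\{u:\mu(u+h)<\mu(u)/2\}.$$

**Lemma 4.** *Let $k\ge s$, and let $R_\theta$, $\theta\in\mathbb R^k$, be laws such that*
$$\frac1k\sum_{j=1}^kH^2(R_\theta,R_{\theta+\gamma e_j})\le\frac1{128}\qquad\text{for every }\theta.$$
*Then every estimator has squared-error risk at least $s\gamma^2/16$ at some $s$-sparse $\theta\in\{0,\gamma\}^k$.*

### A.1 Proof of Theorem 1

Let $Q_{x,y}$ be the transcript law when the two groups have means $x$ and $y$. By Lemma 1, its density has the form $F_x(z)G_y(z)$.

**Step 1: Moving the heterogeneity.** Fix $\theta$ and put $R_u=Q_{\theta+u,\theta-\kappa u}$. Apply Lemma 2 to each machine with $S_k=X_{ik}-\theta_i$. The machines' transcript scores are uncorrelated and $\kappa\le1$, so $\operatorname{tr}J(u)\le36B$. Hence $\bar J=\int J(u)\mu_\tau(u)\,du$ also has trace at most $36B$.

The density $\mu_\tau$ is log-concave, and direct integration gives
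$$\big\|\langle h,\nabla\sqrt{\mu_\tau}\rangle\big\|_{L^2}^2=\frac{\pi^2\|h\|_2^2}{4\tau^2}.$$
This quantity bounds $\int(\sqrt{\mu_\tau(u+h)}-\sqrt{\mu_\tau(u)})^2du$. Wherever $\mu_\tau(u+h)<\mu_\tau(u)/2$, the integrand is at least $(1-2^{-1/2})^2\mu_\tau(u)$. Lemma 3 therefore gives
$$
D(h):=\mathbb E_uH^2(R_u,R_{u+h})\le\tfrac14h^\top\bar Jh+C\|h\|_2^2/\tau^2.\tag{1}
$$

**Step 2: Moving the average.** The product form implies the following two relations of [29]:
$$H(Q_{x,y},Q_{x',y'})=H(Q_{x',y},Q_{x,y'}),\tag{2}$$
$$H^2(Q_{x,y},Q_{x',y})+H^2(Q_{x,y'},Q_{x',y'})\le2H^2(Q_{x,y},Q_{x',y'}).\tag{3}$$
For (2), both affinities equal $\int\sqrt{F_xF_{x'}G_yG_{y'}}$. For (3), multiply $G_y+G_{y'}\ge2\sqrt{G_yG_{y'}}$ by $\sqrt{F_xF_{x'}}$ and integrate.

Take $x=\theta+u$ and $y=\theta-\kappa u$. Applying (3), and then its counterpart with the groups exchanged, gives
$$H^2(Q_{x,y},Q_{x+h,y})\le2H^2(R_u,R_{u+h}),$$
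$$H^2(Q_{x,y},Q_{x,y+h})\le2H^2(R_u,R_{u-h/\kappa}).$$
By (2) and the triangle inequality through $Q_{x,y}$,
$$H^2(Q_{x,y},Q_{x+h,y+h})\le4H^2(R_u,R_{u+h})+4H^2(R_u,R_{u-h/\kappa}).$$
Average over $u$. Joint convexity, (1) and $\kappa\ge1/2$ yield
$$
H^2(P_\theta,P_{\theta+h})\le4D(h)+4D(-h/\kappa)\le C\big(h^\top\bar Jh+\|h\|_2^2/\tau^2\big).\tag{4}
$$

**Step 3: Sampling noise.** Data processing, conditionally on $u$, gives
$$H^2(P_x,P_{x'})\le mn\|x-x'\|_2^2/8\qquad\text{for all }x,x'.\tag{5}$$
Define $A_\theta$ by capping the eigenvalues of $\bar J/36$ at $mn$. Then $A_\theta\in\mathcal A$.

Write $h=h_1+h_2$, where $h_2$ is the projection onto the eigenspaces that were capped. Use (4) between $\theta$ and $\theta+h_1$, and use (5) between $\theta+h_1$ and $\theta+h$. Since $\|h_1\|_2\le\|h\|_2$ and
$$h^\top A_\theta h=h_1^\top\bar Jh_1/36+mn\|h_2\|_2^2,$$
the triangle inequality completes the proof. $\square$

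### A.2 Proof of Theorem 2

If $\omega=0$, every $c_j$ vanishes on $K$ and the claims are immediate. Assume $\omega>0$.

**(a)** Take $A_0$ from Theorem 1. By the definition of $\omega$, there are $j$ and $h\in K$ with $h^\top A_0h\le1$ and $\langle c_j,h\rangle\ge\omega$. Also $\|h\|_2\le\tau$. For a small absolute constant $c$, we therefore have $ch\in K$ and $\mathrm{TV}(P_0,P_{ch})\le1/4$.

Both laws are mixtures over admissible configurations. Under $P_0$, the $j$-th interval thus contains both $0$ and $\langle c_j,ch\rangle$ with probability at least $1-2\alpha-1/4\ge1/4$. The same bound holds for at least one value of $u$.

**(b)** Since $K$ is compact and convex, the minimax theorem gives
$$
\begin{aligned}
\inf_v\Big\{\max_{h\in K}\langle c_j-A^{1/2}v,h\rangle+\|v\|_2\Big\}
&=\max_{h\in K}\inf_v\big\{\langle c_j,h\rangle-\langle v,A^{1/2}h\rangle+\|v\|_2\big\}\\
&=\max\{\langle c_j,h\rangle:h\in K,\ \|h\|_A\le1\}.
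\end{aligned}
$$
Together with the symmetry of $K$, this shows that Step 1 of Algorithm 2 is feasible.

Suppose $Y\sim N(A^{1/2}\bar\theta,\Lambda I)$. Then $\langle v_j,Y\rangle$ has bias at most $a_j$ and variance $\Lambda\|v_j\|_2^2$. A union bound gives failure probability at most $\alpha/2$. Proposition 1 adds at most $\alpha/2$, and it supplies privacy and the bound on $\Lambda$. $\square$

### A.3 Proof of Theorem 3

**Step 1: A continuous design.** Theorem 1 gives an absolute constant $C_1$ such that
$$\mathrm{TV}(P_x,P_\theta)\le C_1\big(\|\theta-x\|_{A_x}+\|\theta-x\|_2/\tau\big).$$
Take $C_\eta\ge4C_1/\eta$. The second term then contributes at most $\eta/4$ for $x,\theta\in\operatorname{conv}K$.

Cover $\operatorname{conv}K$ by finitely many open balls with centers $x^{(l)}\in\operatorname{conv}K$ and radius $r_0$, where $(C_1+1)\sqrt{mn}\,r_0\le\eta/4$. For $x$ in the $l$-th ball, (5) and $A_{x^{(l)}}\preceq mnI$ imply
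$$\big(\mathrm{TV}(P_x,P_\theta)-\eta/2\big)_+^2\le C_1^2\|\theta-x\|_{A_{x^{(l)}}}^2.$$
The right side is linear in the matrix, and $\mathcal A$ is convex. Averaging with a continuous partition of unity gives a continuous map $A:\operatorname{conv}K\to\mathcal A$ such that
$$\mathrm{TV}(P_x,P_\theta)\le\eta/2+C_1\|\theta-x\|_{A(x)}.\tag{6}$$

**Step 2: The fixed point.** For a distribution $\pi$ on $K$, consider the correspondence
$$x\longmapsto\operatorname*{arg\,min}_{y\in\operatorname{conv}K}\sum_{\theta'}\pi(\theta')\|y-\theta'\|_{A(x)}.$$
It has nonempty compact convex values and a closed graph. Kakutani's theorem supplies the point $x_t$ in Algorithm 3. The set of fixed points is compact and has a closed graph as a function of $\pi$, so the choice can be made measurably.

**Step 3: Concentration of the weights.** Let $\theta\in K$ be the true average, and let $p_t(\theta')$ be the likelihood of $Y_t$ at $\theta'$. Define
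$$\Phi_t=\frac1{|K|}\sum_{\theta'\in K}\prod_{r<t}\sqrt{\frac{p_r(\theta')}{p_r(\theta)}}.$$
Then $\Phi_1=1$ and $\Phi_{T+1}\ge1/|K|$. The formula for the affinity of two Gaussians gives $\mathbb E[\Phi_{t+1}/\Phi_t\mid\text{past}]=1-\Delta_t$, where
$$\Delta_t=\sum_{\theta'}\pi_t(\theta')\Big(1-e^{-\|\theta'-\theta\|_{A_t}^2/8}\Big).$$
Using $\log z\le z-1$ and summing over $t$, we obtain $\sum_t\mathbb E\Delta_t\le\log|K|$.

Set $\zeta=\eta/(16C_1)$. Call round $t$ *good* if $\pi_t\{\theta':\|\theta'-\theta\|_{A_t}\le\zeta\}\ge3/4$. In any other round, $\Delta_t\ge(1-e^{-\zeta^2/8})/4$. A uniformly chosen round is therefore bad with probability at most
$$\frac{4\log|K|}{T(1-e^{-\zeta^2/8})}.$$
This is at most $\eta/4$ for some $T\le C_\eta\log(2|K|)$.

**Step 4: Accuracy in a good round.** Put $e=\|x_t-\theta\|_{A_t}$. The difference $\|x_t-\theta'\|_{A_t}-\|\theta-\theta'\|_{A_t}$ is at least $e-2\zeta$ on a set of $\pi_t$-mass at least $3/4$. Elsewhere it is at least $-e$. Its mean is therefore at least $e/2-2\zeta$.

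That mean is nonpositive, because $x_t$ minimizes the average $A_t$-distance. Thus $e\le4\zeta$, and (6) gives $\mathrm{TV}(P_{x_t},P_\theta)\le3\eta/4$. Adding the probability of a bad round proves the theorem. $\square$

### A.4 Proof of Corollary 1

The test implies $\mathrm{TV}(P_0,P_h)\ge1/3$ for all $h\in K$. If $c$ is small enough, Theorem 1 gives $h^\top A_0h\ge c_1$ on $K$, for an absolute constant $c_1>0$.

Draw $a\sim N(0,A_0)$. With probability at least $0.9$, we have $\|a\|_2^2\le10B$. In that case $aa^\top/10\in\mathcal A$, because $B\le mn$. For each $h\in K$, we also have $|\langle a,h\rangle|\ge\sqrt{c_1}/10$ with probability at least $0.9$.

A constant number of observations with design $aa^\top/10$ estimates $\langle a,\bar\theta\rangle$ within $\sqrt{c_1}/30$, with probability at least $0.9$. Reject when the estimate exceeds $\sqrt{c_1}/20$ in magnitude. Each error probability is at most $0.3$. $\square$

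### A.5 Proof of Theorem 4

**Upper bound.** Replacing one record changes $x_i$ by at most $2M/n$ in $\ell_\infty$. The threshold $|x_i|_{(\ell)}$ changes by at most the same amount. Hence $z_i$ changes by at most $4M/n$ in each coordinate. Both versions of $z_i$ have fewer than $\ell$ nonzero entries, so the $\ell_2$-sensitivity is at most $4M\sqrt{2\ell}/n$. The Gaussian mechanism gives privacy.

Let $Y$ be the average message. By Gaussian tail bounds, with probability at least $1-C/(mn)$ no entry is clipped and $\|Y-\bar\theta\|_\infty\le t$, where
$$
t=C\sqrt{\frac L{mn}}+CL\sqrt{\frac{\ell\log(2/\delta)}B}
+\mathbf 1\{\ell\le d\}\Big(\max_i|\theta_i|_{(\ell)}+C\sqrt{\frac Ln}\Big).
$$
The three terms bound the pooled sampling error, the privacy noise and the thresholding bias.

On this event, each retained coordinate has error at most $t$. A nonzero coordinate can be discarded only if a null coordinate is retained, so its magnitude is at most $2t$. The loss is therefore at most $5st^2$. Off the event, the loss is at most $4s$.

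Choosing $\ell=d+1$ gives the term $d/B$. For the other term, let $k$ attain $g$ and choose $\ell=\min\{s+k,d+1\}\le2k$. If $\ell\le d$, then $|\theta_i|_{(\ell)}\le b_k$. This gives $1/n+g$. Finally, the zero estimator has risk at most $s$.

**Lower bound.** We prove three estimates.

*(i) Known support.* Take identical machines, with the prior $\mu_1$ on the first $s$ coordinates. The van Trees inequality [17] bounds the Bayes risk below by $s^2/(\mathbb E\operatorname{tr}J+\operatorname{tr}J_{\rm prior})$. Here $\operatorname{tr}J_{\rm prior}=\pi^2s$. Lemmas 1 and 2, with data processing, give $\operatorname{tr}J\le\min\{36B,smn\}$. Hence
$$\mathcal R(s,V)\ge cs\min\Big\{1,\ \frac1{mn}+\frac sB\Big\}.\tag{7}$$

*(ii) Heterogeneity.* Fix $k\ge s$ with $b_k>0$. Solidity and permutation invariance imply $[-b_k,b_k]^k\times\{0\}\subset V$. Restrict the protocol to dimension $k$ by letting each machine append independent standard normal coordinates to its records. Theorem 1 with $\tau=b_k$ gives, for every $\theta$,
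$$\frac1k\sum_{j\le k}H^2(P_\theta,P_{\theta+\gamma e_j})\le C\gamma^2\Big(\frac Bk+\frac1{b_k^2}\Big).$$
By Lemma 4,
$$\mathcal R(s,V)\ge cs\min\{b_k^2,\ k/B\}.\tag{8}$$

*(iii) Sampling noise.* Let $Q_\theta$ be the transcript law for identical machines with mean $\theta$. Let $Q^{ij}$ be the law when only machine $i$ is shifted by $\gamma e_j$.

We use Jayram's inequality [18], in the form given in [6]. If laws indexed by $v\in\{0,1\}^m$ have densities $\prod_if_i(z,v_i)$, then
$$H^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C\sum_iH^2(\Pi_{\mathbf 0},\Pi_{e_i}).$$
By Lemma 1, this implies
$$H^2(Q_\theta,Q_{\theta+\gamma e_j})\le C\sum_iH^2(Q_\theta,Q^{ij}).\tag{9}$$

Write machine $i$'s records as $X_{ik}=U+\xi_k$, where $U\sim N(\theta,I_d/(2n))$. The vector $(\xi_k)_k$ is an independent centered Gaussian with covariance $(I_n-\mathbf 1\mathbf 1^\top/(2n))\otimes I_d$. Its precision matrix is $(I_n+\mathbf 1\mathbf 1^\top/n)\otimes I_d$.

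Treat the value of $U$ as a parameter, holding the other machines' means at $\theta$. The score is $\sum_kS_k$ with $S_k=\xi_k+\bar\xi$. Given the other records, $S_k\sim N(0,(1+1/n)I_d)$. Lemma 2 applies, so the information matrix $\bar J_i$, averaged over $U$, has trace at most $36n^2\epsilon^2$.

A shift by $\gamma e_j$ multiplies the density of $U$ by $\exp(-2n\gamma(U_j-\theta_j)-n\gamma^2)$. If $n\gamma^2\le1/6$, this factor is below $1/2$ with probability at most $e^{-1/(16n\gamma^2)}$. Joint convexity and Lemma 3 give
$$H^2(Q_\theta,Q^{ij})\le\tfrac14\gamma^2(\bar J_i)_{jj}+e^{-1/(16n\gamma^2)}.$$
The average of (9) over $j$ is therefore at most $C(\gamma^2B/d+me^{-1/(16n\gamma^2)})$. Lemma 4 yields
$$\mathcal R(s,V)\ge cs\min\Big\{\frac dB,\ \frac1{n\log(2m)}\Big\}.\tag{10}$$

*Combining the estimates.* We claim that
$$\min\{d/B,\ g\}\le\frac{2s}B+4\max_{s\le k\le d}\min\{b_k^2,\ k/B\}.\tag{11}$$
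If $b_s^2\le s/B$, then $g\le2s/B$. Otherwise, take the largest $k\ge s$ with $b_k^2>k/B$. If $k=d$, the maximum in (11) is $d/B$. If $k<d$, then $g\le2(k+1)/B\le4k/B$. This proves (11).

Finally,
$$\min\{d/B,\ 1/n+g\}\le\min\{d/B,\ 1/n\}+\min\{d/B,\ g\}.$$
Together with (7), (8), (10) and (11), this proves the lower bound. $\square$

## Appendix B. Proofs of Auxiliary Results

### B.1 Proof of Lemma 1

The pairs consisting of each machine's data and private seed are initially independent. Given the preceding transcript, a reply depends on only one pair. By induction, the pairs remain conditionally independent given the transcript.

Let $\mathcal L_{\theta_i}$ be the likelihood ratio of machine $i$'s data against mean zero. Relative to the all-zero configuration, the transcript has density
$$\mathbb E_0\Big[\prod_i\mathcal L_{\theta_i}\,\Big|\,Z\Big]=\prod_i\mathbb E_0[\mathcal L_{\theta_i}\mid Z].$$

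Let $S^{(i)}$ be the data score of machine $i$, and put $T_i=\mathbb E[S^{(i)}\mid Z]$. For $i\ne j$, conditional independence gives $\mathbb ET_iT_j^\top=\mathbb ES^{(i)}S^{(j)\top}=0$. $\square$

### B.2 Proof of Lemma 2

Let $T=\mathbb E[\sum_kS_k\mid Z]$. Then
$$\operatorname{tr}J=\mathbb E\|T\|_2^2=\sum_k\mathbb E\langle T,S_k\rangle.$$

Fix $k$ and condition on the machine's other records. Let $M_x$ be the law of $Z$ when the $k$-th record equals $x$, and let $M$ be its average over $x$. Privacy bounds each of $M_x$ and $M$ by $e^\epsilon$ times the other, plus $\delta$.

Truncate the density of $M_x$ between $e^{-\epsilon}$ and $e^\epsilon$ times the density of $M$. This gives a decomposition
$$M_x-M=q_xM+\nu_x^+-\nu_x^-.$$
Here $|q_x|\le2\epsilon$, $0\le\nu_x^+\le M_x$ and $0\le\nu_x^-\le M$. Both $\nu_x^\pm$ have mass at most $\delta$.

Integrate $\langle T(z),S_k(x)\rangle$ against this identity and average over $x$. The term from $M$ vanishes, because $S_k$ is conditionally centered. By Cauchy–Schwarz and the covariance bound, the term from $q_xM$ is at most $2\sqrt2\,\epsilon(\mathbb E_M\|T\|_2^2)^{1/2}$. Each remaining term is at most
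$$\big(\mathbb E_M\|T\|_2^2\big)^{1/2}\big(\delta\,\mathbb E\|S_k\|_2^2\big)^{1/2}\le\sqrt{2\delta d}\,\big(\mathbb E_M\|T\|_2^2\big)^{1/2}.$$

Use $2\delta d\le\epsilon^2$, remove the conditioning by Jensen's inequality, and sum over $k$. We obtain $\operatorname{tr}J\le6n\epsilon\sqrt{\operatorname{tr}J}$. $\square$

### B.3 Proof of Lemma 3

Integrating the derivative of the square-root density along the segment gives
$$H^2(R_u,R_{u+h})\le\frac18\int_0^1h^\top J(u+th)h\,dt.$$
If $\mu(u+h)\ge\mu(u)/2$, log-concavity implies $\mu(u)\le2\mu(u+th)$ for every $t\in[0,1]$. After a change of variables, such points contribute at most $h^\top\bar Jh/4$. At all other points, use $H^2\le1$. $\square$

### B.4 Proof of Lemma 4

The hypothesis implies $k^{-1}\sum_j\mathrm{TV}(R_\theta,R_{\theta+\gamma e_j})\le1/8$ for every $\theta$.

Take $s$ disjoint blocks of size $\lfloor k/s\rfloor$. They cover at least $k/2$ coordinates. Independently in each block, let $\theta$ be zero with probability $1/2$. Otherwise, set one uniformly chosen coordinate of the block to $\gamma$.

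Let $t_b$ be the mean of $\mathrm{TV}(R_\theta,R_{\theta+\gamma e_j})$, for $j$ uniform in block $b$, conditionally on that block being zero. This conditioning and the restriction to covered coordinates each cost at most a factor of two. Hence $s^{-1}\sum_bt_b\le1/2$.

Whenever $\theta_j=0$, the two-point testing bound gives
$$\mathbb E_\theta\hat\theta_j^2+\mathbb E_{\theta+\gamma e_j}(\hat\theta_j-\gamma)^2\ge\frac{\gamma^2}4\big(1-\mathrm{TV}(R_\theta,R_{\theta+\gamma e_j})\big).$$
The Bayes risk in block $b$ is therefore at least $\gamma^2(1-t_b)/8$. Summing over the blocks proves the lemma. $\square$

### B.5 Proof of Proposition 1

**Privacy.** Consider adjacent datasets $y,y'$. The weight of an unchanged point changes by at most one, and all weights lie in $[0,n/3]$. Thus $|W-W'|\le2n$. Also,
$$|\xi|\le(4n/\epsilon)\log(2/\delta)<n^2/12.$$
If $W,W'\le n^2/6$, both messages are zero. Otherwise $W,W'\ge n^2/12$.

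In the latter case, every positive-weight point of either dataset is within distance $r$ of more than half of the $n-1$ unchanged points. Any two positive-weight points are therefore within distance $2r$ of each other.

Let $f,f'$ be the weighted means. Every positive-weight point is within $2r$ of $f'$, and $\sum_kw_k'(y_k'-f')=0$. Consequently,
$$
\|f-f'\|_2=\frac1W\Big\|\sum_kw_k(y_k-f')-\sum_kw_k'(y_k'-f')\Big\|_2
\le\frac{2rn+4rn/3}{n^2/12}\le\frac{48r}n.
$$
For this pair of datasets, the noisy test and the noisy mean each satisfy the privacy inequalities with parameters $(\epsilon/2,\delta/2)$. Composition and post-processing give privacy.

**Distribution.** For $k\ne l$, we have $y_k-y_l\sim N(0,2A)$, with $\operatorname{tr}A\le B$. By Gaussian concentration and a union bound, all machines' transformed samples have diameter at most $r$ with probability at least $1-\beta$.

On this event all weights equal $n/3$, every test passes, and each weighted mean is the ordinary mean. The output then coincides with a Gaussian vector having mean $A^{1/2}\bar\theta$ and covariance
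$$\frac A{mn}+\frac{\sigma^2}mI+\Big(I-\frac A{mn}\Big)=\Lambda I.$$
Substituting the values of $r$ and $B$ gives the stated bound on $\Lambda$. $\square$
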